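# Approximation Schemes for Dynamic Assortment Optimization under Single-Peaked Preferences with Bounded Price Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer stocks at most $C$ units, and a random number of customers then arrive, each buying her favorite product among those left. We study this problem when the products lie on a line and preference lists are single-peaked, a class that contains the locational, intervals and nested choice models. Our main result is a deterministic polynomial-time approximation scheme for every demand distribution, provided that the prices on any one customer's list are within a fixed factor of each other. To our knowledge, no such scheme was known for the locational or intervals model, even with uniform prices and deterministic demand. Two further results need no bound on price ratios. The expected revenue of any inventory vector can be computed exactly in polynomial time under single-peaked preferences, which answers a question of Aouad, Levi and Segev. The nested model admits a polynomial-time approximation scheme for every demand distribution, improving on Segev's quasi-polynomial one. Running times are polynomial in the input length, the capacity and the maximal number of arrivals.

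**Keywords:** Assortment Planning, Dynamic Substitution, Single-Peaked Preferences, Approximation Schemes.

## 1 Introduction

A retailer who fills a shelf once for an entire season decides what the first customer sees, and little else. Later customers choose from whatever remains, so each stock-out redirects demand and may cause further stock-outs. Dynamic assortment optimization asks for the initial inventories that maximize the expected revenue of this process under a capacity constraint.

Some structure on preferences is needed before near-optimal inventories can be found. With one customer, unit prices and lists of two arbitrary products, the problem is already maximum vertex coverage, which has no polynomial-time approximation scheme (PTAS) unless P = NP (Petrank 1994).

We consider one of the oldest such structures. Products are ordered by one attribute, such as size, shade or quality, and each customer likes them less as they move away from her ideal in either direction (Black 1948). For a single customer, models of this kind are solved by dynamic programming (Honhon et al. 2012, Aouad et al. 2021). With many customers, stock-outs open gaps in the line, the gaps merge at random times, and distant products start to compete. The question is whether the tractability of the static problem survives.

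**Directly-related work.** Mahajan and van Ryzin (2001) studied stocking decisions under this substitution process. Gaur and Honhon (2006) gave bounds and heuristics for the locational model with a profit objective.

Among models on a line, approximation schemes have been confined to nested lists, in which all customers start from the same product. Goyal et al. (2016) obtained a PTAS when demand has an increasing failure rate (IFR), and Segev (2019) obtained a quasi-polynomial scheme for general demand. For the multinomial logit model, Aouad and Segev (2023) gave a scheme whose exponent depends on the range of the preference weights.

Our starting point is the work of Aouad, Levi and Segev (2019). They gave an $O(\log\log(p_{\max}/p_{\min}))$-approximation for the intervals model under IFR demand, and a $(1-1/e)$-approximation for the nested model under general demand. They asked whether the intervals model has a constant-factor approximation, and whether its expected revenue can be evaluated efficiently.

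Under IFR demand, the first question has since been settled by reductions to the static problem. Improving on Fu et al., Feldman et al. (2026) obtain a factor of $0.4328$ when the static problem can be solved exactly, and $0.486$ for deterministic or Poisson demand. Their analysis compares against a fluid relaxation, which they show cannot yield a factor above $1/2$ in general. For uniform prices, arbitrary lists and arbitrary demand, Sun and Udwani (2026) obtain $(1-1/e)^2\approx0.399$. They also identify evaluation as a continuing obstacle, citing the intervals model.

### 1.1 Our results

**Single-peaked preferences.** The *price spread* of an instance is the largest ratio between two prices on the same list. For every fixed spread, we give a deterministic PTAS for single-peaked lists and arbitrary demand (Theorem 3.1). Prices on different lists may be arbitrarily far apart. The result covers the locational model with a common price, and the intervals model whenever each customer shops within a bounded price range.

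The scheme uses no fluid relaxation of the whole process. We show that the revenue of every inventory vector is nearly matched by a lower bound that can be checked in one pass along the line. This bound treats short-range substitution exactly, and treats long-range substitution through supply-and-demand inequalities. A dynamic program then optimizes the bound.

**Exact evaluation.** For single-peaked lists with arbitrary prices and demand, expected revenue can be computed exactly in polynomial time (Theorem 2.1). This settles the second question of Aouad et al. (2019), for a larger class of models.

**Nested choice model.** For nested lists and arbitrary demand, we give a PTAS with no bound on the spread (Theorem 4.1). This improves the ratio of Aouad et al. (2019) and the running time of Segev (2019), and removes the IFR assumption of Goyal et al. (2016).

We do not obtain a PTAS for the intervals model with unbounded spread. The exponent in our main scheme is also very large, so Theorem 3.1 is a statement about approximability and not a practical method.

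### 1.2 Problem formulation

**Products and customers.** There are products $1,\dots,n$ with positive rational prices $p_1,\dots,p_n$, not necessarily sorted. The retailer stocks at most $C$ units in total. Customers draw preference lists independently from an explicitly given distribution, in which list $L$ has probability $\theta_L$. The empty list is allowed. Each customer buys one unit of the first product on her list that is in stock, if there is one.

**Objective.** The number of customers $M$ is independent of their lists and has an arbitrary given distribution on $\{0,\dots,\bar M\}$. We maximize expected revenue, and write $\mathrm{OPT}$ for the optimum. As in Aouad et al. (2019), polynomial time means polynomial in the input length, $C$ and $\bar M$.

**Structural properties.** A list is *single-peaked* if each of its prefixes is a set of consecutive products. Three special cases are of interest.

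- *Locational model.* Products occupy given points on a line and have a common price. Each customer ranks them by distance from her ideal point, up to a maximal distance.
- *Intervals model.* Prices are non-decreasing, and lists have the form $(i,i+1,\dots,k)$.
- *Nested model.* Prices are non-decreasing, and lists have the form $(1,2,\dots,k)$.

## 2 The Consumption Process and Its Exact Evaluation

This section develops the basic tools and proves the following result.

**Theorem 2.1.** *For single-peaked lists, arbitrary prices and an arbitrary demand distribution, the expected revenue of any feasible inventory vector can be computed exactly in polynomial time.*

### 2.1 Set formulation

As in Aouad et al. (2019, Section 4.1), we replace each product by $C$ consecutive copies with the same price, called *slots*. Let $N=nC$. In each list, we expand a product into its slots in decreasing order if it lies to the left of the list's first product, and in increasing order otherwise. The expanded lists are single-peaked on $[N]$.

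A solution is now a set $U\subseteq[N]$ with $|U|\le C$, whose elements we call *units*. We add two sentinels, $0$ and $N+1$, which appear on no list.

For a given customer, we write $v\succ w$ if $v$ is on her list and $w$ is either later on the list or absent from it. Because prefixes are intervals,

$$a<v<b,\quad v\succ a,\quad v\succ b\quad\Longrightarrow\quad v\succ w\ \text{ for all } w\notin(a,b). \tag{1}$$

For the same reason, if $a$ is on the list and $f$ lies strictly between $a$ and $v$, then

$$v\succ a\quad\Longrightarrow\quad f\succ a. \tag{2}$$

We regard the customers as an infinite i.i.d. sequence. Let $U_t$ be the set of units left after $t$ customers. Let $R_t(U)$ and $\sigma_t(U)$ be the expected revenue and expected number of sales from these customers. The objective is $\sum_t\Pr[M=t]\,R_t(U)$. We write $p(S)$ for the total price of a set $S$.

### 2.2 Basic properties

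The next two lemmas hold for arbitrary lists. The first is a counting form of the usual sample-path comparison; see Aouad et al. (2019, Lemma A.1).

**Lemma 2.2.** *If the same customer visits two stocks $S$ and $S'$, then $|S'\setminus S|$ does not increase.*

*Proof.* The set $S'\setminus S$ gains an element only if she buys some $u\in S\cap S'$ from $S$ and a different unit $u'$ from $S'$. Then $u'\succ u$, so $u'\notin S$, and $u'$ leaves $S'\setminus S$. ∎

**Lemma 2.3.**

(a) *If $U\subseteq U'$, then $U_t\subseteq U'_t$ and $|U'_t\setminus U_t|\le|U'\setminus U|$. Moreover, $|R_t(U')-R_t(U)|\le p_{\max}|U'\setminus U|$.*

(b) *If $t'\ge t\ge1$, then $\sigma_{t'}(U)-\sigma_t(U)\le|U|(t'-t)/t$.*

(c) *If $B^1,B^2,\dots$ are disjoint sets of units, then $\sum_j\mathrm{Var}\,|U_t\cap B^j|\le\sigma_t(U)$.*

*Proof.* For (a), apply Lemma 2.2 in both directions. The realized revenues differ by $p(U'\setminus U)-p(U'_t\setminus U_t)$, and both terms lie in $[0,p_{\max}|U'\setminus U|]$.

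For (b), the stock only shrinks, so successive customers buy with non-increasing probability. After time $t$, this probability is at most $\sigma_t(U)/t\le|U|/t$.

For (c), we use the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1). It states that a function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_s\mathbb E(Z-Z^{(s)})^2$ whenever each $Z^{(s)}$ does not depend on the $s$-th variable. Let $Z_j=|U_t\cap B^j|$, and let $Z_j^{(s)}$ be its value when customer $s$ is omitted. If she buys nothing, omitting her changes nothing. Otherwise, by (a), it adds at most one unit to $U_t$. Thus $\sum_j(Z_j-Z_j^{(s)})^2$ is at most the indicator that she buys. Summing over $s$ gives (c). ∎

### 2.3 Proof of Theorem 2.1

The argument adapts the decomposition by the last filled cell that is used to analyze linear probing (Flajolet et al. 1998).

Rename the units of $U$ as $1,\dots,c$ and the sentinels as $0$ and $c+1$. A customer's *favorite* is the first unit of $U$ on her list. Let $\theta_0$ be the probability that she has none.

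For $a<b$, suppose that $k$ customers visit the stock $\{a,\dots,b\}$. Let $z_{ab}(k)$ be the probability that all their favorites lie in $(a,b)$ and that the units sold are exactly those in $(a,b)$. Set $Z_{ab}(x)=\sum_kz_{ab}(k)x^k/k!$.

**Factorization.** Fix $v_0<\dots<v_s$, and consider customers with favorites in $(v_0,v_s)$ visiting the stock of all units from $v_0$ to $v_s$. While $v_i$ and $v_{i+1}$ are in stock, a customer whose favorite lies between them buys in $[v_i,v_{i+1}]$ or not at all. Hence exactly $v_0,\dots,v_s$ remain unsold if and only if two conditions hold:

- No customer's favorite is one of $v_0,\dots,v_s$.
- For each $i$, the customers with favorites in $(v_i,v_{i+1})$, acting alone, buy exactly the units in that gap.

Counting the interleavings of these subsequences, the probability of this event for $k$ customers is $k!\,[x^k]\prod_iZ_{v_iv_{i+1}}(x)$.

**Recursion.** Let $\nu_{ab}$ be the probability that a customer's favorite lies in $(a,b)$ and her list contains neither $a$ nor $b$. Let $\omega_{avb}=\Pr[v\succ a,\ v\succ b]$. In the event defining $z_{ab}(k)$, the last customer either finds $(a,b)$ sold out and buys nothing, or buys its last remaining unit $v$. Therefore,

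$$z_{ab}(k)=\nu_{ab}\,z_{ab}(k-1)+\sum_{a<v<b}\omega_{avb}\sum_{j=0}^{k-1}\binom{k-1}{j}z_{av}(j)\,z_{vb}(k-1-j),$$

where $z_{ab}(0)$ equals $1$ if $b=a+1$ and $0$ otherwise.

Define $F_{ab}=Z_{ab}+\sum_{a<v<b}Z_{av}F_{vb}$. This is the sum of $\prod_iZ_{v_iv_{i+1}}$ over all increasing sequences from $a$ to $b$. Accounting also for customers without a favorite, we obtain

$$\Pr[v\in U_t]=t!\,[x^t]\;e^{\theta_0x}F_{0v}(x)F_{v,c+1}(x).$$

These probabilities determine the expected revenue, and only coefficients up to degree $\bar M$ are needed. Any probability involving $k$ customers is a multiple of $q^{-k}$, where $q$ is a common denominator of the $\theta_L$. All numbers therefore have polynomial length. ∎

## 3 Approximation Scheme for Single-Peaked Preferences

**Theorem 3.1.** *Fix $\epsilon>0$ and $\rho\ge1$. For single-peaked lists with price spread at most $\rho$ and an arbitrary demand distribution, a feasible inventory vector with expected revenue at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically in polynomial time.*

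### 3.1 General outline

We cut a solution into blocks of constant size. While its neighboring units remain in stock, a block evolves as a small Markov chain. This description breaks down when a long sold-out gap reaches the block and sends its customers there.

A *certificate* states approximately when this happens to each block. It also verifies that the gap supplies enough customers to buy what the block has left. Section 3.3 shows that the revenue promised by any certificate is nearly attained. Section 3.4 shows that every solution has a certificate promising nearly all of its revenue. Section 3.5 optimizes over certificates.

These steps concern a fixed number of customers, which we call the *horizon*, and they lose a small multiple of $C$. Section 3.6 turns them into a multiplicative guarantee for arbitrary demand.

Through Section 3.6, we assume that all prices lie in $[1,P]$ for a fixed integer $P$. Section 3.7 removes this assumption.

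### 3.2 Certificates

Let $\gamma\le1/4$ be the reciprocal of an integer, and let $m=\gamma^{-4}$. For a horizon $T\ge\gamma^{-5}$, set $\delta=\lfloor T/m\rfloor\ge1/\gamma$. For $r\in[m]$, *step* $r$ consists of customers $(r-1)\delta+1,\dots,r\delta$.

Let $K$ be an integer with $\gamma^{-18}\le K\le C$. We split a solution $U$ from left to right into *blocks* of $K$ consecutive units, where the last block may be smaller. There are at most $2C/K$ blocks.

**The local process.** Let $a$ and $b$ be the units or sentinels immediately before and after a block $B$. The local process starts from $B_0=B$. Customer $t$ makes her choice from $B_{t-1}\cup\{a,b\}$, and the chosen unit is removed if it belongs to $B$. This is an ordinary consumption process with truncated lists, so Lemma 2.3 applies to it. Moreover,

$$U_t\cap B\subseteq B_t\qquad\text{for all }t. \tag{3}$$

Indeed, suppose that customer $t$ removes a unit $v\in U_{t-1}$ from $B_{t-1}$. By (1), she prefers $v$ to all units outside $B$. By induction, she prefers it to the rest of $U_{t-1}\cap B$. She therefore buys $v$ in the true process as well.

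**Labels and runs.** A certificate gives each block a *label* $\ell(B)\in[m]\cup\{\infty\}$, which its units inherit. When the label is finite, we set

$$y_B=\big\lceil\mathbb E\,|B_{(\ell(B)-1)\delta}|\big\rceil.$$

For $r\in[m]$, an *$r$-run* is a maximal sequence of consecutive blocks with labels at most $r$. Its *walls* $a<b$ are the units or sentinels immediately before and after it. For units $f,g$ of the run, define

$$\lambda_{ab}(f)=\Pr[f\succ a\succ b],\qquad\mu_{ab}(g)=\Pr[g\succ b\succ a].$$

The two events are disjoint. By (2), $\lambda_{ab}$ is non-increasing and $\mu_{ab}$ is non-decreasing.

**Allowances.** For every $r\in[m]$ and every $r$-run, the certificate also specifies an *allowance* $D\in\{0,\dots,C\}$ such that

$$\sum_{B\subseteq(f,g):\ \ell(B)=r}y_B\ \le\ \delta\big(\lambda_{ab}(f)+\mu_{ab}(g)\big)+D\qquad\text{for all units }f\le g\text{ of the run.} \tag{4}$$

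This is a Hall-type condition. Up to $D$, each part of the run attracts enough customers in one step to buy its leftovers.

**Value and cost.** The *cost* of the certificate is the sum of $D+2K$ over all $r$ and all $r$-runs. Its *value* is

$$\sum_{B:\ \ell(B)<\infty}\lfloor p(B)\rfloor+\sum_{B:\ \ell(B)=\infty}\big\lfloor\mathbb E\,p(B\setminus B_{m\delta})\big\rfloor .$$

### 3.3 Certified revenue is nearly attained

**Lemma 3.2.** *Every certificate for $U$ at horizon $T$ satisfies*

$$R_T(U)\ \ge\ \mathrm{value}-P\Big(\frac{2\,\mathrm{cost}}{\gamma}+7\gamma C\Big).$$

*Proof.* Let $\delta'=\lceil(1+\gamma)\delta\rceil\le(1+2\gamma)\delta$. For $k\ge0$, call a unit with finite label $r$ *$k$-late* if it belongs to $U_{(r+k)\delta'}$. Let $A_k$ be the expected number of $k$-late units. We claim that, for $k\ge1$,

$$A_k\ \le\ \mathrm{cost}+\gamma^2C+\frac{A_{k-1}}{1+\gamma}. \tag{5}$$

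Fix an $r$-run with walls $a,b$ and allowance $D$. Let $w(s)=\lambda_{ab}(f)+\mu_{ab}(g)$, where $f$ and $g$ are the first and last units of the run that belong to $U_s$. Set $w(s)=0$ if there are none. On every sample path, $w(s)$ is non-increasing in $s$.

Take $s=(r+k)\delta'$. The blocks containing $f$ and $g$ hold at most $2K$ units. By (3), any block $B$ between them has at most $|B_{(r-1)\delta}|$ units left. By (4), the number of $k$-late units with label $r$ in this run is therefore at most

$$2K+D+\delta\,w(s)+\sum_{B}\big(|B_{(r-1)\delta}|-y_B\big)^+, \tag{6}$$

where the sum ranges over the blocks of the run with label $r$.

We sum the expectation of (6) over all $r$ and all $r$-runs. The terms $2K+D$ add up to the cost. By Lemma 2.3(c), each term of the last sum has expectation at most $\sqrt K$. These terms contribute at most $2C/\sqrt K\le\gamma^2C$.

To bound the remaining term, consider the customers $t\in(s-\delta',s]$. By (1), a customer counted in $w(t-1)$ prefers an available unit of the run to everything outside it. Conditional on the past, customer $t$ thus buys in the run with probability at least $w(t-1)$. These $\delta'$ customers make at least $\delta'\,\mathbb E\,w(s)$ purchases in the run in expectation.

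Each unit bought in this way has label at most $r$ and was in stock at time $(r+k-1)\delta'$. It is therefore $(k-1)$-late. Different values of $r$ use disjoint sets of customers, and different $r$-runs are disjoint, so no purchase is counted twice. The terms $\delta\,\mathbb E\,w(s)$ add up to at most $(\delta/\delta')A_{k-1}$, which proves (5).

Now take $k=\gamma^{-2}$, so that $(1+\gamma)^k\ge1/\gamma$. Iterating (5) from $A_0\le C$ gives

$$A_k\le\gamma C+\frac2\gamma\big(\mathrm{cost}+\gamma^2C\big).$$

A unit with finite label that is unsold at time $(m+k)\delta'$ is $k$-late. This time is at most $(1+\gamma)(1+2\gamma)T\le(1+4\gamma)T$. By Lemma 2.3(b), the expected number of units with finite label that are unsold at time $T$ is at most $A_k+4\gamma C$. Finally, by (3), each block with infinite label earns at least its contribution to the value by time $m\delta\le T$. ∎

### 3.4 Proving the existence of good certificates

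For an integer $h\ge0$, let $\mathcal K_h=\{\gamma^{-18-9j}:j=0,1,\dots,h/\gamma^2\}$.

**Lemma 3.3.** *Suppose that $C\ge\max\mathcal K_h$. For every solution $U$ and all horizons $T_1,\dots,T_h\ge\gamma^{-5}$, there is a block size $K\in\mathcal K_h$ for which $U$ has, at each horizon $T_i$, a certificate with*

$$\mathrm{value}\ge R_{T_i}(U)-8\gamma PC,\qquad\mathrm{cost}\le22\gamma^2C.$$

The proof has five parts. Except when choosing $K$, we work with a single horizon $T$.

**Part 1: Thinning the customers.** We first discard customers so that only $O(C/\gamma^2)$ remain in expectation. Let $q_L$ be the expected number of purchases made with list $L$ among the first $T$ customers, and let

$$\theta'_L=\min\Big\{\theta_L,\ \frac{q_L}{\gamma^2T}\Big\}.$$

Retain each customer with list $L$ independently with probability $\theta'_L/\theta_L$. Let $X_t$ be the stock at time $t$ when we start from $U$ and serve only retained customers. Since $\sum_Lq_L\le C$,

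$$\delta\sum_L\theta'_L\le\frac{C}{\gamma^2m}=\gamma^2C. \tag{7}$$

**Claim 3.4.** *The expected revenue of $X$ up to time $m\delta$ is at least $R_T(U)-5\gamma PC$.*

*Proof.* Let $s=\lceil\gamma T\rceil$, and let $\alpha_L$ be the probability that $L$ contains a unit of $X_s$. Each of the first $s$ customers buys in $X$ with probability at least $\sum_L\theta'_L\alpha_L$. Hence $\sum_L\theta'_L\alpha_L\le C/s$.

Send all of the customers $s+1,\dots,s+T$, retained or not, to a fresh copy $\tilde U$ of $U$. This copy evolves independently of $X_s$. The quantity $|X_{s+t}\setminus\tilde U_t|$ starts at zero, and by Lemma 2.2 retained customers do not increase it. A discarded customer increases it, by one, only if she buys from $\tilde U$ a unit of $X_s$. Her list $L$ then meets $X_s$ and satisfies $\theta'_L<\theta_L$, so $q_L=\gamma^2T\theta'_L$. It follows that

$$\mathbb E\,|X_{s+T}\setminus\tilde U_T|\le\gamma^2T\sum_L\theta'_L\alpha_L\le\gamma C.$$

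Thus $X$ earns at least $R_T(U)-\gamma PC$ by time $s+T\le(1+2\gamma)T$. Since $m\delta\ge T-m\ge(1-\gamma)T$, Lemma 2.3(b) bounds its expected sales between times $m\delta$ and $s+T$ by $3\gamma C/(1-\gamma)\le4\gamma C$. ∎

In the rest of the proof, a purchase means a purchase in $X$ during steps $1,\dots,m$.

**Part 2: Choosing the block size.** The *reach* of a purchase of $v$ consists of $v$ and all units of $U$ that the buyer prefers to $v$. It is a set of consecutive units, all of which are sold once the purchase is made.

The ranges $[\gamma^2K,\gamma^{-7}K)$ for $K\in\mathcal K_h$ are disjoint, and there are more than $h/\gamma^2$ of them. The $h$ thinned processes make at most $hC$ purchases altogether. We can therefore choose $K$ so that, for each horizon, the expected number of purchases whose reach has size in $[\gamma^2K,\gamma^{-7}K)$ is at most $\gamma^2C$.

**Part 3: Defining the labels.** Let $J=\gamma^{-6}$. Call a block $B$ *$r$-drained* if

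$$\Pr[X_{r\delta}\cap B=\emptyset]\ge\gamma^6.$$

An *$r$-stretch* is a maximal sequence of consecutive $r$-drained blocks that contains at least $J$ blocks. An *$r$-fringe* block is a block immediately before or after an $r$-stretch. Such a block is not $r$-drained.

Let $\ell(B)$ be the least $r\in[m]$ for which $B$ lies in an $r$-stretch or is $r$-fringe. If there is no such $r$, let $\ell(B)=\infty$.

Every $r$-stretch is contained in an $r'$-stretch for each $r'>r$. Hence the blocks with label at most $r$ are exactly the blocks of the $r$-stretches together with the $r$-fringe blocks. In particular, each $r$-run contains an $r$-stretch. If a wall of the run is not a sentinel, the block of the run next to that wall is $r$-fringe.

For each $r$, there are at most $2C/(KJ)$ stretches. Summing over $r\in[m]$,

$$\#\text{runs}\le\frac{2\gamma^2C}{K},\qquad\#\text{fringe blocks}\le\frac{4\gamma^2C}{K}. \tag{8}$$

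**Part 4: Bounding the value.** Let $e_B$ be the expected number of purchases in $B$ that occur in a step $r<\ell(B)$ and whose reach is not contained in $B$.

**Claim 3.5.** *We have $\sum_Be_B\le7\gamma^2C$. Moreover, $\mathbb E\,|B_t\setminus X_t|\le e_B$ for all $t\le\min\{\ell(B)-1,m\}\,\delta$.*

*Proof.* We classify the purchases counted in $e_B$ by the size of their reach.

- *Size below $\gamma^2K$.* The purchased unit is among the first or last $\gamma^2K$ units of its block. There are at most $4\gamma^2C$ such units in total.
- *Size in $[\gamma^2K,\gamma^{-7}K)$.* By Part 2, these purchases contribute at most $\gamma^2C$.
- *Size at least $\gamma^{-7}K\ge(2J+2)K$.* The reach contains the $J$ blocks nearest to $B$ on one side. If the purchase occurs in step $r<\ell(B)$, these blocks cannot all be $r$-drained. Hence the nearest block on that side that is not $r$-drained is sold out at time $r\delta$. For each side, this has probability below $\gamma^6$. Summing over steps and blocks, the contribution is at most $2\gamma^6mC=2\gamma^2C$.

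For the second statement, the set $B_t\setminus X_t$ gains an element only when a customer buys some $u\in B_{t-1}$ in $X$ without removing it from the local process. Suppose that her reach is contained in $B$. She then prefers $u$ to both neighbors of $B$, so in the local process she removes a unit $u'\succ u$. This unit is not in $X_{t-1}$, so it leaves the difference. Only the purchases counted in $e_B$ can therefore increase $|B_t\setminus X_t|$. ∎

By Claim 3.5, each block contributes to the value at least its expected revenue in $X$, minus $Pe_B+1$. Combining this with Claim 3.4,

$$\mathrm{value}\ge R_T(U)-5\gamma PC-7\gamma^2PC-2C/K\ge R_T(U)-8\gamma PC.$$

**Part 5: Bounding the cost.** Let $B$ have finite label $r$, and let $a,b$ be the walls of its $r$-run. Call a purchase of $v\in B$ in step $r$ *anchored* if $v\succ a$, $v\succ b$, and the buyer's list contains at least one wall. Let $x_B$ be the expected number of anchored purchases in $B$.

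Consider units $f\le g$ of the run and an anchored purchase of $v\in(f,g)$. If $a\succ b$, then (2) gives $f\succ a\succ b$. Otherwise $b\succ a$, and (2) gives $g\succ b\succ a$. Step $r$ has $\delta$ customers, so

$$\sum_{B\subseteq(f,g):\ \ell(B)=r}x_B\le\delta\big(\lambda_{ab}(f)+\mu_{ab}(g)\big).$$

Condition (4) therefore holds with $D=\lceil\sum_B(y_B-x_B)^+\rceil\le C$, where the sum ranges over the blocks of the run with label $r$. By (8),

$$\mathrm{cost}\le6\gamma^2C+\sum_{B:\ \ell(B)<\infty}(y_B-x_B)^+. \tag{9}$$

Blocks $B$ that are $\ell(B)$-fringe contribute at most $4\gamma^2C$ to this sum, again by (8). Every other block with label $r$ is $r$-drained. For such a block, Claim 3.5 gives $y_B\le1+e_B+\mathbb E\,|X_{(r-1)\delta}\cap B|$. Consequently,

$$(y_B-x_B)^+\le1+e_B+\mathbb E\,|X_{r\delta}\cap B|+\mathbb E[\text{unanchored purchases in }B\text{ in step }r].$$

The terms $1+e_B$ add up to at most $8\gamma^2C$. We bound the rest in three groups.

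- *Leftovers.* The variable $Z=|X_{r\delta}\cap B|$ vanishes with probability at least $\gamma^6$, so $\gamma^6(\mathbb EZ)^2\le\mathrm{Var}\,Z$. By Lemma 2.3(c) and the Cauchy–Schwarz inequality, the blocks with label $r$ contribute at most $\sqrt{(2C/K)\,C\gamma^{-6}}\le2\gamma^6C$. The total over all $r$ is at most $2\gamma^2C$.
- *Purchases whose reach contains a wall.* The reach then contains the entire fringe block next to that wall. This block is sold out at time $r\delta$ with probability below $\gamma^6$. The total is at most $2\gamma^6C\le\gamma^2C$.
- *Purchases by a customer whose list contains no wall.* Her list $L$ lies inside $(a,b)$ and contains a unit with label $r$. Hence $r$ is the largest label of a unit on $L$. Each list can thus make such purchases in only one step, and by (7) the total is at most $\gamma^2C$.

Substituting into (9) gives $\mathrm{cost}\le(6+4+8+2+1+1)\gamma^2C=22\gamma^2C$. This completes the proof of Lemma 3.3. ∎

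### 3.5 Dynamic program

**Lemma 3.6.** *Fix $P$, $\gamma$ and $h$, and suppose that $C\ge\max\mathcal K_h$. Given horizons $T_1,\dots,T_h\in[\gamma^{-5},\bar M]$, one can compute in polynomial time a family $\mathcal F$ with the following property. For every solution $W$, some $V\in\mathcal F$ satisfies*

$$|V|=|W|,\qquad R_1(V)\ge R_1(W),\qquad R_{T_i}(V)\ge R_{T_i}(W)-60\gamma PC\quad\text{for all }i.$$

*Proof.* Consider a solution together with one certificate for each horizon, all with the same block size $K\in\mathcal K_h$. Its *signature* consists of $K$, the number of units, and the $h$ values and $h$ costs. These are polynomially bounded integers. For every attainable signature, we place in $\mathcal F$ a solution that maximizes $R_1$ among those attaining it.

Given $W$, take the certificates of Lemma 3.3, and let $V$ be the member of $\mathcal F$ with the same signature. By Lemma 3.2, $R_{T_i}(V)\ge R_{T_i}(W)-(8+44+7)\gamma PC$, as required. It remains to compute $\mathcal F$.

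*Objective.* Let $a<b$ be consecutive elements of $V\cup\{0,N+1\}$. A customer whose first slot lies in $[a,b)$ chooses from $V$ as she would from $\{a,b\}$. Thus $R_1(V)$ is a sum of terms, each depending on one consecutive pair.

*States.* We choose blocks and their labels from left to right. After each block, the state records:

1. The last unit chosen and the next unit, which is guessed in advance and equals $N+1$ if there is none.
2. The number of units and the values and costs accumulated so far.
3. For each horizon and each $r\in[m]$ such that the current block has label at most $r$, the walls $a,b$ and allowance $D$ of its $r$-run, together with
$$\eta=\max_{B'}\Big\{\sum_{B\text{ after }B':\ \ell(B)=r}y_B-\delta\lambda_{ab}(\max B')\Big\}.$$
Here $B'$ and $B$ range over the blocks of this run chosen so far.

The right wall $b$ and the allowance $D$ are guessed when a run opens, and $D+2K$ is added to the cost at that point. Given the walls, $\eta$ takes at most $(C+1)N$ values. Since $h$ and $m$ are constants, there are polynomially many states.

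*Transitions.* A transition selects the next block $B$, the unit following it, and its $h$ labels. The block must have $K$ units unless it is the last one. The labels must make each open run end exactly at its guessed right wall. Both neighbors of $B$ are known, so $y_B$ and its contribution to the value are computed from a Markov chain with at most $2^K$ states.

When $B$ opens an $r$-run, we set $\eta=-\delta\lambda_{ab}(\max B)$. When it extends an $r$-run, we require $\eta\le\delta\mu_{ab}(\min B)+D$ and then update

$$\eta\leftarrow\max\big\{\eta+y_B\mathbf 1[\ell(B)=r],\ -\delta\lambda_{ab}(\max B)\big\}.$$

These tests are equivalent to (4). That condition is trivial when $f$ and $g$ share a block. Otherwise, by monotonicity, it is tightest when $f$ ends its block and $g$ begins its block. The family $\mathcal F$ is therefore obtained from longest paths in an acyclic graph of polynomial size. ∎

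### 3.6 General demand distributions

An additive error proportional to $C$ is too large for horizons at which few units sell. We handle these horizons through $R_1$, and reserve a little capacity to postpone stock-outs.

**Parameters.** Assume that $1/\epsilon\ge2$ is an integer, and let $\xi=\epsilon/(5P)$. Choose $\gamma$ with $60\gamma\le\xi^{2/\epsilon}$, and let $\bar h=1+\lceil\log_{1+\epsilon}(P\xi^{-2/\epsilon})\rceil$. We may assume that

$$C\ge\max\mathcal K_{\bar h}\qquad\text{and}\qquad\xi^{1+2/\epsilon}C\ge\gamma^{-5}.$$

Otherwise $C$ is bounded by a constant, and we enumerate all solutions and apply Theorem 2.1.

**Early and late horizons.** Let $U^*$ be an optimal solution. For $j\in[1/\epsilon]$ and $Q=\xi^{2j}C$, call a horizon $t\le\bar M$ *early* if $\sigma_t(U^*)\le\xi Q$, and *late* if $\sigma_t(U^*)\ge Q/\xi$. The ranges $(\xi Q,Q/\xi)$ are disjoint for different $j$. We can thus fix $j$ so that the horizons that are neither early nor late contribute at most $\epsilon\,\mathrm{OPT}$. Note that $\xi Q\ge1$ and $60\gamma C\le Q$.

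**Claim 3.7.** *There is a set $W\subseteq U^*$ with $|W|\le C-Q$ and $|U^*\setminus W|\le3Q$ such that $tR_1(W)\ge(1-\epsilon)^2R_t(U^*)$ for every early $t$.*

*Proof.* Let $S$ maximize $R_1$ among the subsets of $U^*$ that omit at most $Q$ units. Fix an early $t$, let $Z=|U^*\setminus U^*_t|$, and let $\sigma=\mathbb EZ$.

A customer who arrives when at most $Q$ units are sold yields conditional expected revenue at most $R_1(S)$. The other customers make at most $(Z-Q)^+\le Z^2/(4Q)$ purchases. Lemma 2.3(c) gives $\mathbb EZ^2\le\sigma+\sigma^2\le2\xi Q\sigma$. Since $\sigma\le R_t(U^*)$,

$$R_t(U^*)\le tR_1(S)+P\xi\sigma/2\le tR_1(S)+\epsilon R_t(U^*).$$

If $|S|\le C-Q$, take $W=S$. Otherwise, delete the $\lceil Q\rceil$ units that contribute least to $R_1(S)$. They form at most a $2Q/(C-Q)\le\epsilon$ fraction of $S$, and by Lemma 2.3(a) the contributions of the other units do not decrease. ∎

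**Padding.** Let $|V|\le C-Q$. Let $\psi_i$ be the probability that the first customer buys product $i$ from $V$, and let $\Psi=\sum_i\psi_i$. We form a feasible solution $V^+$ by adding $\lfloor Q\psi_i/\Psi\rfloor$ units of each product $i$. If $\Psi=0$, we add nothing.

**Claim 3.8.** *For every $t$, $R_t(V^+)\ge\min\{(1-\epsilon)tR_1(V),\ P\xi Q\}$.*

*Proof.* Assume that $\Psi>0$. Padding does not change the set of stocked products. Each product with $\psi_i>0$ now has $u_i\ge\max\{1,Q\psi_i/\Psi\}$ units.

We use the newsvendor bound of Aouad et al. (2019, Section 2.1). Among the first $t$ customers, the number whose first stocked choice is $i$ is $Y_i\sim\mathrm{Bin}(t,\psi_i)$, and at least $\min\{Y_i,u_i\}$ units of $i$ are sold. For integers $y\ge0$ and $u\ge1$, we have $(y-u)^+\le y(y-1)/(2u)$. Hence, for $t\le\epsilon Q/\Psi$,

$$\mathbb E(Y_i-u_i)^+\le\frac{t^2\psi_i^2}{2u_i}\le\epsilon t\psi_i,$$

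which gives $R_t(V^+)\ge(1-\epsilon)tR_1(V)$.

For larger $t$, apply this bound at $\lfloor\epsilon Q/\Psi\rfloor$. Since $R_1(V)\ge\Psi$, $\Psi\le1$ and $\epsilon Q\ge2$, we obtain $R_t(V^+)\ge(1-\epsilon)(\epsilon Q-1)\ge\epsilon Q/4\ge P\xi Q$. ∎

**Algorithm.** We enumerate $j$ and all choices of at most $\bar h$ horizons in $[\gamma^{-5},\bar M]$. For each choice, we compute the family of Lemma 3.6 and pad every member of size at most $C-Q$. We evaluate all padded solutions by Theorem 2.1 and return the best one.

**Analysis.** On late horizons, $R_t(U^*)$ is non-decreasing in $t$ and lies in $[Q/\xi,PC]$. These horizons therefore split into $h\le\bar h$ consecutive ranges, within each of which $R_t(U^*)$ varies by a factor of at most $1+\epsilon$. Let $T_i$ be the first horizon of the $i$-th range. Then $T_i\ge\sigma_{T_i}(U^*)\ge Q/\xi\ge\gamma^{-5}$, so the algorithm examines this choice.

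Let $V$ be the solution that Lemma 3.6 provides for the set $W$ of Claim 3.7. For $t$ in the $i$-th range, Lemmas 2.3(a) and 3.6 give

$$R_t(V^+)\ge R_{T_i}(V^+)\ge R_{T_i}(U^*)-5PQ\ge(1-\epsilon)R_{T_i}(U^*)\ge(1-\epsilon)^2R_t(U^*).$$

Here passing from $U^*$ to $W$ loses at most $3PQ$, and passing to $V$ and then to $V^+$ loses at most $PQ$ each time.

For early $t$, we have $R_t(U^*)\le P\xi Q$. Claims 3.7 and 3.8 then give $R_t(V^+)\ge(1-\epsilon)^3R_t(U^*)$. Averaging over $M$, the algorithm earns at least $(1-\epsilon)^4\,\mathrm{OPT}$. This is a PTAS for prices in $[1,P]$.

### 3.7 Price differentiation

We finish the proof of Theorem 3.1 with a shifting argument in the style of Hochbaum and Maass (1985). We may assume that $\rho\ge2$ is an integer. Assign product $i$ to class $\lfloor\log_\rho p_i\rfloor$. Two products on the same list belong to equal or adjacent classes.

For each residue modulo $1/\epsilon$, consider discarding all products whose class has that residue. By Lemma 2.3(a), deleting units does not reduce the sale probability of any remaining unit. For some residue, the optimum thus remains at least $(1-\epsilon)\mathrm{OPT}$.

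The remaining classes form maximal groups of consecutive classes. Prices within a group differ by a factor of at most $P=\rho^{1/\epsilon}$, and each list meets at most one group. Revenue is therefore additive over the groups, and each group defines a single-peaked instance.

After rescaling prices, we apply Section 3.6 to every group with every capacity in $\{0,\dots,C\}$. We evaluate the results exactly and divide the capacity among the groups by the standard knapsack recursion. The best solution over all residues earns at least $(1-\epsilon)^5\,\mathrm{OPT}$. Rescaling $\epsilon$ proves Theorem 3.1. ∎

## 4 Nested Choice Model with Unbounded Price Spread

**Theorem 4.1.** *Under the nested choice model, with no bound on price ratios and an arbitrary demand distribution, dynamic assortment optimization admits a deterministic PTAS.*

### 4.1 Technical overview

Let $\psi_i$ now denote the probability that a list contains product $i$, and let $r_i=p_i\psi_i$. Aouad et al. (2019, Lemma 4.2) prove that some optimal solution stocks only products $i$ with $r_i>r_k$ for all $k>i$. We keep only these products and drop any with $\psi_i=0$. Both $r_i$ and $\psi_i$ are then non-increasing.

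Write a solution as a sequence of products $v_1\le\dots\le v_c$, one for each unit. Units sell in this order. The $j$-th unit sells at time $\tau_j=G_1+\dots+G_j$, where the $G_j$ are independent geometric variables with means $1/\psi_{v_j}$.

Let $H(x)=\mathbb E\min\{M,x\}$, which is concave and non-decreasing with $H(0)=0$. A customer who arrives while the $j$-th unit is the first one in stock yields expected revenue $r_{v_j}$. With $\tau_0=0$ and $r_{v_{c+1}}=0$, the objective is

$$\sum_{j=1}^cr_{v_j}\,\mathbb E\big[H(\tau_j)-H(\tau_{j-1})\big]=\sum_{j=1}^c\big(r_{v_j}-r_{v_{j+1}}\big)\,\mathbb E\,H(\tau_j). \tag{10}$$

All coefficients on the right are non-negative, so it suffices to approximate each $\mathbb E\,H(\tau_j)$ multiplicatively. Segev (2019) keeps approximate distributions in the state of a dynamic program. We show that one mean and a constant number of units are enough.

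### 4.2 Proof of Theorem 4.1

Let $\epsilon\le1/2$ and $K=\lceil4/\epsilon^2\rceil$.

**Lemma 4.2.** *For $j>K$, let $s_j=\mathbb E\,\tau_{j-K}$ and $Y_j=\tau_j-\tau_{j-K}$. Then*

$$\big|\mathbb E\,H(\tau_j)-\mathbb E\,H(s_j+Y_j)\big|\le\epsilon\,\mathbb E\,H(s_j+Y_j).$$

*Proof.* Let $\mu=1/\psi_{v_{j-K}}\le s_j$. The means of the geometric variables are non-decreasing, and each variance is at most the squared mean. Hence $\mathrm{Var}\,\tau_{j-K}\le\mu s_j$.

Concavity gives $|H(x)-H(y)|\le H(y)|x-y|/y$ for $x\ge0$ and $y>0$. Since $\tau_{j-K}$ is independent of $Y_j$, the left side of the lemma is at most

$$\mathbb E\Big[H(s_j+Y_j)\frac{\sqrt{\mu s_j}}{s_j+Y_j}\Big]\le\mathbb E\Big[H(s_j+Y_j)\sqrt{\frac{\mu}{\mu+Y_j}}\Big]\le\mathbb E\,H(s_j+Y_j)\cdot\mathbb E\sqrt{\frac{\mu}{\mu+Y_j}}.$$

The last step holds because one factor is non-decreasing in $Y_j$ and the other is non-increasing.

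Each of the $K$ terms of $Y_j$ has success probability at most $1/\mu$, so it exceeds $\mu/2$ with probability at least $1/2$. Thus $Y_j$ stochastically dominates $\mu Z/2$, where $Z\sim\mathrm{Bin}(K,1/2)$. It follows that

$$\mathbb E\frac{\mu}{\mu+Y_j}\le\mathbb E\frac{2}{1+Z}\le\frac4{K+1}\le\epsilon^2.$$

Jensen's inequality completes the proof. ∎

For $j\le K$, set $\tilde s_j=0$ and $Y_j=\tau_j$. For $j>K$, obtain $\tilde s_j$ by rounding $\tilde s_{j-1}+1/\psi_{v_{j-K}}$ up to a power of $1+\epsilon/C$. Then $s_j\le\tilde s_j\le e^\epsilon s_j$. By Lemma 4.2 and concavity, replacing each $\mathbb E\,H(\tau_j)$ in (10) by $\mathbb E\,H(\tilde s_j+Y_j)$ changes the objective of every solution by a factor of $1\pm O(\epsilon)$.

We maximize this modified objective exactly by a dynamic program. Its state consists of $j$, the products of the last $\min\{j,K\}$ units, and $\tilde s_j$. Choosing $v_{j+1}$, or stopping, earns the $j$-th term of the sum.

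The number of values of $\tilde s_j$ is $O((C/\epsilon)\log(2C/\min_i\psi_i))$. Each term is computed by convolutions truncated at $\bar M$, since $H$ is constant beyond $\bar M$. The running time is $n^{O(1/\epsilon^2)}$ times a polynomial, and the solution found is within a factor of $1-O(\epsilon)$ of optimal. ∎

## 5 Concluding Remarks

**Unbounded price spread.** The main remaining question is whether Theorem 3.1 holds with no bound on the spread. Our certificates control the expected number of units that sell later than planned. If one list contains many cheap products followed by a very expensive one, a single unsold cheap unit can divert a valuable customer. Handling such lists appears to require accurate estimates of the probability that a long sequence of units is entirely sold out, which Lemma 3.2 does not provide.

**Running time and hardness.** We have made no attempt to reduce the exponent in Theorem 3.1, and it would be interesting to make it independent of $\epsilon$. We also do not know whether exact optimization is NP-hard for single-peaked lists. Theorem 2.1 involves no large constants, and can replace simulation in greedy and local-search heuristics for these models.
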